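\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse Factor Analysis without Spurious Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the critical points of the sparse factor analysis (SPARFA) objective, which pairs an elastic-net penalty on non-negative weights with weight decay on the dictionary. For a random sparse model, we prove that above an explicit level of regularization \emph{every critical point consists of true concepts}. Each fitted factor is either exactly zero or approximates one true concept with vanishing error, and no concept appears twice. The number of fitted factors is arbitrary, no initialization or second-order condition is assumed, and the dictionary may be overcomplete by a polynomial factor. For binary weights the level is sharp. There is then a range of parameters in which the critical points realize exactly the subsets of the true concepts and every global minimizer contains all of them. The results hold for the least-squares loss, including dithered 1-bit data with missing entries. They transfer to the logistic likelihood when each response is weakly informative.
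\end{abstract}

\section{Introduction}

A factor model helps an instructor only if its factors mean something. A report that a learner is weak in some concept is worth acting on if that concept is present in the material. The reported concept might instead be a blend of unrelated topics, a fragment of one topic, or an accident of where the optimizer started. The same worry arises wherever people read the atoms of a learned dictionary.

\subsection{The Problem of Spurious Concepts}

The SPARFA model of \citet{lan} explains graded responses through latent concepts, with each question placing non-negative weight on a few of them. Their SPARFA-M algorithm minimizes a bi-convex objective by alternating between the two factors. They prove that it converges to a critical point from any start. That theorem leaves open what the critical point contains. In practice they use random restarts, re-initialize factors that are duplicated or empty, and ask the user to supply the number of concepts.

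Dictionary learning has the same gap. The true dictionary is known to be at or near \emph{a} local minimum of the usual $\ell_1$ objectives. \citet{gs} singled out the further goal of showing that there are no other local minima. For overcomplete dictionaries we know of no such result for the penalized objective that is used in practice.

\subsection{Critical Points of SPARFA}

We show that the penalty chosen by \citet{lan} can exclude every spurious critical point. Each true concept has an explicit \emph{splitting number} $\sigma$, which measures its strength against the regularization. If all splitting numbers are bounded below two, then every nonzero factor at every critical point is a distinct true concept. Table~\ref{tbl:phase} gives the resulting picture for binary weights.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Splitting number & Critical points \\
\midrule
$\sigma<1$ & Only the zero solution \\
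$1<\sigma<2$ & Every subset of the true concepts occurs, and nothing else \\
$27/16<\sigma<2$ & In addition, every global minimizer contains all true concepts \\
$\sigma>2$ & Spurious critical points exist \\
\bottomrule
\end{tabular}
\caption{Critical points for binary weights and equally frequent concepts, when at least as many factors are fitted as there are concepts.}
\label{tbl:phase}
\end{table}

Three observations drive the proof. First, weight decay gives a spectral bound on the fitted dictionary at every critical point, and this bound makes the code of a question nearly additive over its concepts. Second, for orthonormal concepts the stationarity equation limits the total squared correlation between the fitted factors and a residual. The limit is too small for two factors to reach the $\ell_1$ threshold together. Third, the fitted dictionary is nearly determined by sparse matrices with short descriptions. A union bound over these descriptions transfers the orthonormal inequality to an overcomplete dictionary.

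Section~\ref{sec:model} sets out the model. Section~\ref{sec:ls} treats the least-squares loss, and Section~\ref{sec:ml} treats the logistic likelihood. Section~\ref{sec:rw} compares the results with earlier work, and Section~\ref{sec:concl} states their limits. The three appendices contain the proofs.

\section{Statistical Model for Sparse Factor Analysis}\label{sec:model}

\subsection{Model for Question Data}

There are $N$ learners, $Q$ questions, and $K$ concepts. The vector $c_k\in\R^N$ lists the learners' knowledge of concept $k$. We write $C=[c_1,\dots,c_K]$, which is the transpose of the matrix so named by \citet{lan}. Question $i$ has a weight vector $w_i\in\R_+^K$ and produces the data
\[
z_i=Cw_i+\xi_i\in\R^N,
\]
where $\xi_i$ is noise. We write $\hE$ for the average over the $Q$ questions and usually omit the index $i$. The symbols $\E$ and $\PP$ refer to a fresh random question, with $C$ and the fitted dictionary held fixed. Unmarked norms are Euclidean or spectral.

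\subsection{Assumptions}

Let $K\to\infty$ and put $\kappa=K^c$, where $c>0$ is a small absolute constant.

\begin{itemize}
\item[(A1)] \emph{Random concepts}: We have $N\ge K/\kappa$, and the $c_k$ are independent $\mathcal N(0,I/N)$ vectors.
\item[(A2)] \emph{Sparse non-negative weights}: The $w_i$ are i.i.d.\ and independent of $C$. A question includes each concept in a set $S$ independently with probability $\theta$, where $1\le\theta K\le\kappa$. Its weights are $w_k=\omega_k\mathbf 1\{k\in S\}$, with independent $\omega_k\sim\nu_k$ in $[0,1]$. For $\omega$ in the support of $\nu_k$ and $0<t\le1$, we have $\nu_k([\omega-t,\omega+t])\ge t/\kappa$.
\item[(A3)] \emph{Diffuse noise}: For every unit vector $u$,
\[
\hE\ip{u}{\xi}^2\le\kappa/K,\qquad
\hE\big(|\ip{u}{\xi}|-K^{-1/4}\big)_+^2\le K^{-10}.
\]
\end{itemize}

The laws $\nu_k$ may put mass at zero, so concepts may have unequal frequencies. We call the weights \emph{binary} if every $\nu_k$ is supported on $\{0,1\}$. Assumption (A3) is deterministic and allows the noise to depend on everything else.

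For example, suppose that $Q\ge K^{11}N$. Suppose also that, given the factors, the noise entries are independent, centered, and sub-Gaussian with variance proxy $s^2\le\kappa/(K\log K)$. The spectral norm bound for such matrices \citep[Theorem~4.4.5]{vershynin} and a union bound show that, with probability $1-o(1)$, every set of $q$ questions and every unit $u$ satisfy
\[
\textstyle\sum_i\ip{u}{\xi_i}^2=O\big(s^2(N+q\log(eQ/q))\big).
\]
The choice $q=Q$ gives the first part of (A3). For $q=\lceil QK^{-11}\rceil$ the bound is $O(q\kappa/K)$. Hence fewer than $q$ questions have $|\ip u\xi|>K^{-1/4}$, and the second part follows.

This example includes \emph{1-bit data with missing entries}. Suppose that we observe each sign $\operatorname{sign}((Cw_i)_j+U_{ij})$ independently with probability $p$. The dither $U_{ij}$ is uniform on $[-R,R]$, with $R=\theta K\log^2\!K/\sqrt N$. Multiply the observed signs by $R/p$ and set the other entries to zero. The resulting data satisfy (A3) when $Q\ge K^{11}N$ is polynomial in $K$ and $\theta K$, $K/N$, and $1/p$ are at most $\kappa^{1/8}$.

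\section{Least-Squares Sparse Factor Analysis}\label{sec:ls}

\subsection{Problem Formulation}

We fit a dictionary $D=[d_1,\dots,d_L]\in\R^{N\times L}$, whose columns we call \emph{atoms}, together with codes $v_i\in\R_+^L$. The number $L$ is arbitrary. With the penalty of \citet{lan}, the problem is
\[
(\mathrm{LS})\qquad
\underset{D,\ v_i\ge0}{\text{minimize}}\quad
\hE\Big[\tfrac12\|z-Dv\|^2+\lambda\|v\|_1+\tfrac\mu2\|v\|^2\Big]+\tfrac{\gamma\theta}{2}\|D\|_F^2 .
\]
As in SPARFA-M, the ridge weight $\mu$ is small and positive. Let $r=z-Dv$ and $\psi(x)=(x-\lambda)_+$, applied entrywise to vectors. The critical points of (LS) are the solutions of
\begin{equation}\label{eq:crit}
\mu v_i=\psi(D^Tr_i)\quad\text{for all }i,\qquad \gamma\theta D=\hE[rv^T].
\end{equation}

An atom is \emph{live} if it is nonzero. The \emph{correlation graph} has the concepts and the live atoms as vertices. It joins an atom to another atom, or to a concept, when their inner product exceeds $\tau=\kappa^{-4}$ in absolute value. The \emph{splitting number} of concept $k$ is
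\[
\sigma_k=\frac{27}{256}\,\frac{\E\omega_k^2}{\lambda^2\gamma}.
\]

\subsection{Critical Point Analysis}

Our main result is proved in Appendix~\ref{app:main}.

\begin{thm}[No spurious concepts]\label{thm:main}
There are absolute constants $c,A_0>0$ with the following property. For all $\lambda,\gamma>0$ and $\eta\in(0,1)$ there is $\mu_0>0$ such that, if (A1) and (A2) hold, $Q\ge K^{A_0}$, and $1/\kappa\le\mu\le\mu_0$, then with probability $1-o(1)$ the statements below hold for every noise satisfying (A3), every $L$, and every critical point of (LS).
\begin{itemize}
\item[(a)] Consider a connected component of the correlation graph that contains an atom and whose concepts all have $\sigma_k\le2-\eta$. It consists of one atom $d_l$ and one concept $k$. Moreover, $\sigma_k>1-\eta$, and for some $a>\lambda$,
\[
\|d_l-ac_k\|\le K^{-1/20}.
\]
On all but a fraction $K^{-7}$ of the questions, $v_l=0$ if $w_k=0$, and
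\[
v_l=\frac{(aw_k-\lambda)_+}{a^2+\mu}+O(1/\kappa).
\]
\item[(b)] Whatever the splitting numbers, all but $K^{9/10}$ concepts $k$ have the following property. For every $\omega$ in the support of $\nu_k$, the optimal code of $\omega c_k$ in $D$ has at most $\max_j\sigma_j+\eta$ nonzero entries.
\end{itemize}
In particular, if $\max_k\sigma_k\le2-\eta$, then the live atoms of every critical point approximate distinct true concepts.
\end{thm}

The next result shows which critical points do occur. Define
\[
f_k=\max_{t>0}\,t^3\,\E(\omega_k-t)_+,\qquad
g_k=\max_{t>0}\,t^2\,\E(\omega_k-t)_+^2 .
\]
The proof is in Appendix~\ref{app:exist}.

\begin{thm}[Existence and global optimality]\label{thm:exist}
Fix an integer $q\ge1$ and adopt the setting of Theorem~\ref{thm:main}, with $\mu_0$ also depending on $q$. With probability $1-o(1)$, the following statements hold for every noise satisfying (A3).
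\begin{itemize}
\item[(a)] Let $T$ be any set of concepts with $q|T|\le L$ and $f_k\ge q\lambda^2\gamma+\eta$ for all $k\in T$. Some critical point has exactly $q|T|$ live atoms, of which $q$ lie within distance $\tau$ of a positive multiple of $c_k$ for each $k\in T$.
\item[(b)] Suppose that $L\ge K$ and that every concept has $\sigma_k\le2-\eta$ and $g_k\ge\lambda^2\gamma+\eta$. Then every global minimizer has exactly $K$ live atoms, one for each concept.
\end{itemize}
\end{thm}

For binary weights, $f_k=\sigma_k\lambda^2\gamma$ and $g_k=\frac{16}{27}\sigma_k\lambda^2\gamma$. The two theorems then give Table~\ref{tbl:phase}, and the constant $2$ in Theorem~\ref{thm:main} cannot be increased.

\subsection{An Exactly Solvable Case}

The constant $27/256$ is easiest to see when $C=I$, $\mu=0$, and there is one noiseless question of unit weight for each concept. Up to a constant factor, the objective is
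\[
\tfrac12\|I-DV\|_F^2+\lambda\|V\|_1+\tfrac\gamma2\|D\|_F^2 .
\]
Stationarity in $D$ gives $D^T(I-DV)=\gamma V(\gamma I+V^TV)^{-2}$. The squared singular values of this matrix have the form $\gamma^2s^2/(\gamma+s^2)^4$, which is at most $27/(256\gamma)$. Stationarity in $V$ makes the same matrix equal to $\lambda$ on the support of $V$. Hence every row and column of $V$ has at most $\sigma$ nonzero entries, and for $\sigma<2$ the support is a matching. Conversely, a single atom that blends $q$ concepts equally is critical when $\gamma s/(\gamma+s^2)^2=\lambda\sqrt q$. This equation has a solution precisely when $q\le\sigma$.

\subsection{Parameter Selection}

When all concepts have the same law, the interval $\frac{27}{512}\E\omega_k^2<\lambda^2\gamma<f_k$ admits every true concept and no spurious one. Real-valued weights are allowed. For weights uniform on $[\frac12,1]$, the interval contains $[0.0308,0.0345]$.

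When the concepts differ widely in strength, no single parameter value need serve them all. Theorem~\ref{thm:main}(a) still applies at every value. A spurious atom must be connected to a concept with $\sigma_k>2-\eta$. So if each strong concept forms a component with its own atom, then all the remaining live atoms are true concepts.

\section{Maximum Likelihood-based Sparse Factor Analysis}\label{sec:ml}

\subsection{Problem Formulation}

We now turn to the logistic objective of SPARFA-M, with the question difficulties fixed at zero. Let $\Phi(x)=1/(1+e^{-x})$. Given the factors, the responses $Y_{ij}$ are independent Bernoulli variables with means $\Phi(\zeta\sqrt N(Cw_i)_j)$. A learner's knowledge of a concept therefore has standard deviation $\zeta$ on the logit scale. Each response is observed independently with probability $p$.

Write the fitted knowledge matrix as $\zeta\sqrt N D$, and let $\ell(D,V)$ be the negative log-likelihood of the observed responses. After a rescaling of its three parameters, the problem of \citet{lan} reads
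\[
(\mathrm P)\qquad
\underset{D,\ v_i\ge0}{\text{minimize}}\quad
\frac{4\,\ell(D,V)}{p\zeta^2NQ}+\hE\Big[\lambda\|v\|_1+\tfrac\mu2\|v\|^2\Big]+\tfrac{\gamma\theta}2\|D\|_F^2 .
\]

\subsection{Critical Point Analysis of SPARFA-M}

\begin{thm}[Logistic likelihood]\label{thm:logit}
There is an absolute constant $A_1$ such that the following holds for each fixed $A\ge A_1$. Assume (A1) and (A2), and let $\lambda,\gamma,\eta,\mu$ be as in Theorem~\ref{thm:main}. Let $\zeta=K^{-A}$, $p\ge1/K$, and $K^{4A}\le N,Q\le e^K$. With probability $1-o(1)$, the conclusions of Theorem~\ref{thm:main} hold for every $L$ and every critical point of (P).
\end{thm}

The proof is in Appendix~\ref{app:logit}. Theorem~2 of \citet{lan} states that the SPARFA-M iterates converge to a critical point of (P) from any starting point. In the present regime, if $\max_k\sigma_k\le2-\eta$, then every nonzero factor of that limit approximates a distinct true concept.

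\section{Related Work on Sparse Factorization}\label{sec:rw}

Penalized least-squares dictionary learning goes back to \citet{of}, and \citet{mairal} study it with an elastic-net penalty. \citet{gs} and \citet{geng} prove that the true dictionary is a local minimum of an $\ell_1$ criterion, in the complete and overcomplete cases respectively. \citet{gjb} prove that the penalized objective has a local minimum near the truth in the presence of noise. \citet{wwy} show, for complete dictionaries, that the truth is the only \emph{sharp} local minimum of the $\ell_1$ criterion. These works take the number of atoms as known, and they do not classify the other critical points.

The closest descriptions of a whole landscape concern objectives for one vector at a time. \citet{sqw} treat complete dictionaries. \citet{qu} treat an $\ell_4$ objective for tight frames of bounded overcompleteness, and \citet{gema} treat a superlevel set for random overcomplete tensors. The dictionary results among these allow much denser weights than ours. Theorem~\ref{thm:main} concerns the joint objective in all atoms and codes, allows polynomial overcompleteness, and needs only first-order stationarity.

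\citet{agmm} give efficient algorithms that combine a special initialization with local refinement. \citet{hv} relate local and global minima when the penalty is positively homogeneous of degree two, which the SPARFA penalty is not. \citet{dorrell} shows that feature splitting in the standard sparse dictionary objective continues as the dictionary grows. Our bounds do not depend on $L$. For 1-bit data, \citet{soni} bound the error in the product of the factors for a globally optimized penalized likelihood.

Several of our tools are standard. Testing stationarity against the factors is the usual balancing argument for weight decay. The reduction of the elastic net to the lasso is from \citet{zh}, and our bound on Gaussian quadratic forms is the Hanson--Wright inequality \citep{rv}.

\section{Conclusions}\label{sec:concl}

We have shown that sufficient regularization makes every critical point of sparse factor analysis a collection of true concepts, however many factors are fitted. For binary weights we have found the exact amount required.

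The results have limits. They exclude false concepts but allow missing ones, and the zero solution is always critical. We do not prove that a random start finds every concept. The exponent $c$ is small, and the required regularization shrinks the fitted weights substantially. For the likelihood objective we cover only the logit link, with zero difficulties and weak signals. Strong signals and correlated concepts remain open, as does the largest splitting number at which all \emph{local minima} consist of true concepts.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Prerequisites}

Throughout, $K$ is large, and the constants in $O(\cdot)$ depend only on $\lambda,\gamma,\eta$. We write $x\lesssim y$ if $x\le\kappa^By$ for an absolute exponent $B$ that does not depend on $c$. We write $\tO(y)$ for a quantity of norm $\lesssim y$. There are finitely many such estimates, and we choose $c$ last so that every hidden factor is at most $K^{1/100}$. Put $\varepsilon=K^{-1/16}$.

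Standard Gaussian bounds give, with probability $1-o(1)$,
\begin{equation}\label{eq:C}
\|C\|^2\le9\kappa,\qquad \max_{j,k}\big|\ip{c_j}{c_k}-\mathbf 1\{j=k\}\big|\le K^{-1/4}.
\end{equation}
We have $\PP(|S|>\kappa^2)\le e^{-\kappa}$. All population integrands below are polynomially bounded in $K$, so this event contributes less than any power of $1/K$, and we omit it. For sampled questions with $|S|>\kappa^2$, we move $Cw$ into the noise. By Markov's inequality, with probability $1-o(1)$ this affects a fraction at most $K^{-20}$ of the questions and at most doubles the bounds in (A3). We may thus assume that $|S|\le\kappa^2$ and $\|Cw\|\le2\kappa$.

For a dictionary $D$ and a signal $x$, let $v(x)$ be the optimal code and $r(x)=x-Dv(x)$ its residual. They are characterized by $\mu v(x)=\psi(D^Tr(x))$.

\begin{lem}[Properties of the code]\label{lem:code}
The following hold for all $D$ and $x$.
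\begin{itemize}
\item[(i)] We have $\|r(x)\|\le\|x\|$ and $\lambda\|v(x)\|_1\le\|x\|^2/4$. The map $r$ is $1$-Lipschitz. At most $4\|D\|^2\|x\|^2/\lambda^2$ atoms satisfy $\ip{d_l}{r(x)}\ge\lambda/2$.
\item[(ii)] For every vector $v'$,
\[
\|v'-v(x)\|\le\mu^{-1}\big(1+\|D\|^2/\mu\big)\,\big\|\mu v'-\psi(D^T(x-Dv'))\big\|.
\]
\item[(iii)] For $\omega,\omega'\in[0,1]$, we have $\ip{r(\omega x)}{x}\ge\|r(\omega x)\|^2$ and
\[
\ip{r(\omega x)}{r(\omega'x)}\ge\omega'\|r(\omega x)\|^2-\mu\|x\|^4/(16\lambda^2).
\]
\end{itemize}
\end{lem}

\begin{proof}
Optimality gives $\ip{r}{x-r}=\lambda\|v\|_1+\mu\|v\|^2$. This yields the norm bounds in (i), the count of atoms, and the first claim in (iii). Since $x=r+D\psi(D^Tr)/\mu$, the map $r$ is the proximal map of a convex function and is $1$-Lipschitz. Hence $v$ is $(\|D\|/\mu)$-Lipschitz.

For (ii), the vector $v''=\psi(D^T(x-Dv'))/\mu$ is the exact code of $x+D(v''-v')$. Apply the Lipschitz bound and the triangle inequality.

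For the second claim in (iii), the pair $(r(x),-\sqrt\mu\,v(x))$ is the projection of $(x,0)$ onto the convex set $\{(y,s):\ip{d_l}{y}+\sqrt\mu\,s_l\le\lambda\text{ for all }l\}$. Let $u$ and $u'$ be the projections of a point $X$ and of $tX$, where $t\ge0$. Then
\[
\ip{X-u}{u-u'}\ge0,\qquad \ip{tX-u'}{u-u'}\le0 .
\]
Subtracting the second inequality from $t$ times the first gives $\ip{u'-tu}{u-u'}\ge0$. If $t<1$, this says $(1-t)\ip{u'-tu}{u}\ge\|u'-tu\|^2$. If $t>1$, it says $(t-1)\ip{u}{u'-u}\ge\|u'-u\|^2$. Thus $\ip u{u'}\ge\min(t,1)\|u\|^2$ for every $t\ge0$. For $\omega>0$, take $X=(\omega x,0)$ and $t=\omega'/\omega$, and bound the inner product of the two codes by (i). The case $\omega=0$ is trivial.
\end{proof}

\begin{lem}[Uniform convergence]\label{lem:unif}
With probability $1-o(1)$, the following holds for all $D$ with at most $K^2$ atoms and $\|D\|\le K$. For $v=v(Cw)$ and $r=r(Cw)$, the sample averages of $v_lv_{l'}$, $v_lw_k$, $w_jw_k$, and $(\ip{d_l}r-\lambda/4)_+^2$ are within $K^{-10}$ of their expectations.
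\end{lem}

\begin{proof}
These functions of $w$ depend on $D$ only through the $O(K^4)$ entries of $D^TD$ and $D^TC$. They are bounded by a fixed power of $K$. So are their Lipschitz constants in those entries, because the coding problem is $\mu$-strongly convex. A net of logarithmic size $O(K^4\log K)$ therefore suffices. Hoeffding's inequality and a union bound finish the proof when $A_0$ is large.
\end{proof}

\subsection{Reduction to Single-Concept Questions}

Fix a critical point. Atoms that are zero have zero codes, and we discard them.

\begin{lem}[Removal of the noise]\label{lem:noise}
We have $\|D\|\lesssim1$. There are $\lesssim K$ live atoms, each of norm greater than $\tau$. For $v=v(Cw)$, $r=r(Cw)$, every atom $l$, and every unit vector $u$,
\begin{equation}\label{eq:pop}
\|\gamma\theta d_l-\E[v_lr]\|\lesssim\theta K^{-1/4},\qquad
\E\ip ur^2\lesssim K^{-1/2},\qquad
\PP(\ip{d_l}r\ge\lambda/2)\lesssim\theta .
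\end{equation}
\end{lem}

\begin{proof}
Write $\tilde v=v(z)$ and $\tilde r=r(z)$ for the fitted code and residual. By \eqref{eq:crit},
\begin{equation}\label{eq:balance}
\gamma\theta\|D^Tu\|^2=\hE\big[\ip u{\tilde r}\ip u{z-\tilde r}\big],\qquad
\gamma\theta\|d_l\|^2=\hE[\lambda\tilde v_l+\mu\tilde v_l^2].
\end{equation}
Since $\|\E ww^T\|\le\theta+\theta^2K$, Lemma~\ref{lem:unif}, \eqref{eq:C}, and (A3) give $\|\hE zz^T\|=O(\kappa^2\theta)$. The first identity in \eqref{eq:balance} now shows that
\begin{equation}\label{eq:spec}
\|D\|^2\le\frac{\|\hE zz^T\|}{4\gamma\theta}=O(\kappa^2),\qquad
\hE\ip u{\tilde r}^2\le\hE\ip uz^2\lesssim\theta .
\end{equation}
By (A3), we can write $\ip{d_l}\xi=h_l'+h_l$ with $|h_l'|\le K^{-1/4}\|d_l\|$ and $\hE h_l^2\le2K^{-10}\|d_l\|^2$. Using the second identity in \eqref{eq:balance}, we obtain
\[
\gamma\theta\|D\|_F^2=\hE\ip{Cw-D\tilde v}{D\tilde v}+\sum_l\hE[\tilde v_l\ip{d_l}\xi]
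\le\kappa^2+o(1)\,\theta\|D\|_F^2 .
\]
Hence $\|D\|_F^2\lesssim K$ and $\hE\|h\|^2\lesssim K^{-9}$.

Apply Lemma~\ref{lem:code}(ii) to the signal $z$ with the candidate $v$. The $l$th coordinate of the defect is at most $|h_l'|\mathbf 1\{\ip{d_l}r\ge\lambda/2\}+|h_l|$ in absolute value. By Lemma~\ref{lem:code}(i),
\begin{equation}\label{eq:noise}
\|\tilde v-v\|\lesssim K^{-1/4}+\|h\|.
\end{equation}

Suppose that $\|d_l\|\le\tau$. Since $\tilde r=r+\xi-D(\tilde v-v)$, we have $\ip{d_l}{\tilde r}\le\lambda/2+y$, where $0\le y\lesssim|h_l|+\|d_l\|\|h\|$. It follows that $\lambda\tilde v_l+\mu\tilde v_l^2\lesssim y^2$. Then \eqref{eq:balance} gives $\theta\|d_l\|^2\lesssim K^{-9}\|d_l\|^2$, so $d_l=0$. This proves the claims about the live atoms.

Call a question \emph{typical} if $\|h\|\le K^{-1/4}$. The other questions form a fraction $\lesssim K^{-8}$. On a typical question, $\ip{d_l}{\tilde r-r}=\tO(K^{-1/4})$ for every $l$. Thus $\tilde v_l\ne v_l$ requires $\ip{d_l}{\tilde r}\ge\lambda/2$, which has frequency $\lesssim\theta$ by \eqref{eq:spec}. Together with \eqref{eq:balance}, \eqref{eq:noise}, and (A3), this gives
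\[
\hE[\tilde v_l\ip u{\tilde r}-v_l\ip ur]
=\hE[(\tilde v_l-v_l)\ip ur]+\hE[\tilde v_l\ip u{\xi-D(\tilde v-v)}]
=\tO(\theta K^{-1/4}).
\]
The same bounds give $\hE\ip ur^2\lesssim K^{-1/2}$ and $\hE(\ip{d_l}r-\lambda/4)_+^2\lesssim\theta$. Lemma~\ref{lem:unif} and Markov's inequality now yield \eqref{eq:pop}.
\end{proof}

Let $b_k(\omega)=v(\omega c_k)$, with entries $b_{lk}(\omega)$, and let $r_k(\omega)=r(\omega c_k)$. We omit the argument when it is $\omega_k$. Let $T_k$ be the set of atoms used by $b_k(\omega)$ for some $\omega$ in the support of $\nu_k$.

\begin{lem}[Decoupling]\label{lem:dec}
Each $T_k$ has $\lesssim1$ elements and lies in the component of $k$. Each atom lies in $\lesssim1$ of these sets. For a component with atoms $\cL$, concepts $\cK$, and $n=|\cL|+|\cK|$ vertices, the vectors
\[
E_l=\gamma d_l-\sum_{k\in\cK}\E[b_{lk}r_k],\qquad l\in\cL,
\]
satisfy $\sum_{l\in\cL}\|E_l\|^2\lesssim K^{-1/4}n$.
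\end{lem}

\begin{proof}
For all real $x,y$,
\begin{equation}\label{eq:psi}
|\psi(x+y)-\psi(x)-\psi(y)|\le(4/\lambda)|x||y|.
\end{equation}
Indeed, the left side is at most $2\min(|x|,|y|)$ and vanishes when $\max(|x|,|y|)\le\lambda/2$.

\emph{Adding one concept.} Let $x^{-k}=\sum_{j\ne k}w_jc_j$. Its law is that of $Cw$ given $k\notin S$, so $\E\ip{d_l}{r(x^{-k})}^2\lesssim K^{-1/2}$ by \eqref{eq:pop}. Apply Lemma~\ref{lem:code}(ii) with the candidate $v(x^{-k})+b_k(\omega)$, and use \eqref{eq:psi}. For each $\omega\in[0,1]$ we obtain
\begin{equation}\label{eq:incr}
\E\|v(x^{-k}+\omega c_k)-v(x^{-k})-b_k(\omega)\|^2
\lesssim K^{-1/2}\|D^Tr_k(\omega)\|^2\lesssim K^{-1/2}.
\end{equation}
The same estimate holds for the residuals. Hence $\E\ip u{r_k}^2\lesssim\E[\ip ur^2\mid k\in S]+K^{-1/2}$ for every unit $u$. Summing over $k$ and using $|S|\le\kappa^2$, we find that
\begin{equation}\label{eq:spread}
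\theta\sum_k\E\ip u{r_k}^2\lesssim K^{-1/2}.
\end{equation}

\emph{Degrees.} If $l\in T_k$, then (A2) and the Lipschitz property of $r$ give $\PP(\ip{d_l}{r_k}\ge3\lambda/4)\gtrsim1$. Since $\|D^Tr_k\|\lesssim1$, we obtain $|T_k|\lesssim1$. By \eqref{eq:incr} and Chebyshev's inequality, we also have $\PP(\ip{d_l}r\ge\lambda/2\mid k\in S)\gtrsim1$. Therefore, by \eqref{eq:pop},
\[
\theta\,|\{k:l\in T_k\}|\lesssim\E\big[|S|\,\mathbf 1\{\ip{d_l}r\ge\lambda/2\}\big]\lesssim\theta .
\]

\emph{Additivity.} Put $\Delta=v-\sum_{j\in S}b_j$. By Lemma~\ref{lem:code}(ii) and repeated use of \eqref{eq:psi},
\[
\|\Delta\|^2\lesssim\sum_{j,j'\in S,\ j\ne j'}\ \sum_l\ip{d_l}{r_j}^2\ip{d_l}{r_{j'}}^2 .
\]
Condition on $k\in S$. In each pair, at least one index differs from $k$, and we sum over that index using \eqref{eq:spread}. This gives $\E[\|\Delta\|^2\mid k\in S]\lesssim K^{-1/2}$. By Lemma~\ref{lem:code}(i), $\Delta$ has $\lesssim1$ nonzero entries, so $\|\Delta\|_1\lesssim\|\Delta\|$.

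\emph{Localization.} Let $v_\cL$ be $v$ with its entries outside $\cL$ set to zero. If $S\cap\cK=\emptyset$, then the definition of the graph gives
\[
\lambda\|v_\cL\|_1\le\ip r{Dv_\cL}\le\tau(\|w\|_1+\|v\|_1)\|v_\cL\|_1=O(\kappa^{-2})\|v_\cL\|_1 .
\]
Thus $v_\cL=0$. In particular, each $T_k$ lies in the component of $k$.

We now substitute $v=\sum_{j\in S}b_j+\Delta$ and $r=\sum_{j\in S}r_j-D\Delta$ in $\E[v_lr]$ for $l\in\cL$. Only questions that meet $\cK$ contribute. The terms that involve $\Delta$ therefore have norms whose sum over $l$ is $\lesssim\theta|\cK|K^{-1/4}$. The remaining terms equal
\[
\theta\sum_{k\in\cK}\E[b_{lk}r_k]+\theta\sum_{k\in\cK}\E[b_{lk}]\ \theta\sum_{j\ne k}\E r_j .
\]
By \eqref{eq:spread} and the Cauchy--Schwarz inequality, $\theta\sum_{j\ne k}\E r_j=\tO(K^{-1/4})$. Together with \eqref{eq:pop}, this proves that $\sum_l\|E_l\|\lesssim K^{-1/4}n$. The degree bound gives $\|E_l\|\lesssim1$, and the lemma follows.
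\end{proof}

\subsection{Reduction to Orthonormal Concepts}

Fix a component with $n$ vertices, and restrict $C$ and $D$ to it. Let $e_k$ be the standard basis vectors of $\R^\cK$. Define
\[
P=\sum_{k\in\cK}e_k\,\E[\omega_kb_k]^T,\qquad
H=\sum_{k\in\cK}\E[b_kb_k^T],\qquad
\bar D=P(\gamma I+H)^{-1}.
\]
The matrix $\bar D$, with columns $\bar d_l$, is the dictionary that these codes would produce if the concepts were orthonormal. With $\bar r_k(\omega)=\omega e_k-\bar Db_k(\omega)$, we have $\gamma\bar D=\sum_k\E[\bar r_kb_k^T]$ exactly. Consequently, for every $u\in\R^\cK$,
\begin{equation}\label{eq:ideal}
\gamma\|\bar D^Tu\|^2=\sum_{j\in\cK}\E\big[\ip u{\bar r_j}\big(\omega_ju_j-\ip u{\bar r_j}\big)\big].
\end{equation}
Call a concept $k$ \emph{faithful} if the Gram matrices of $(c_k,(d_l)_{l\in T_k})$ and $(e_k,(\bar d_l)_{l\in T_k})$ agree entrywise up to $\tO(\varepsilon)$.

\begin{lem}[Most concepts are faithful]\label{lem:faith}
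With probability $1-o(1)$, in every component of every critical point, all but $\tO(K^{-1/8}n)$ concepts are faithful.
\end{lem}

\begin{proof}
The columns of $D(\gamma I+H)-CP$ are the vectors $E_l$. Hence $\|D-C\bar D\|_F^2\lesssim K^{-1/4}n$, and all but $\tO(K^{-1/8}n)$ atoms satisfy $\|d_l-C\bar d_l\|\le\varepsilon$.

Let $U=[I,\bar D]$, whose columns are indexed by the vertices of the component. Let $\mathcal P=\bigcup_k(\{k\}\cup T_k)^2$. We claim that
\begin{equation}\label{eq:gram}
\sum_{(x,y)\in\mathcal P}\big|\big(U^T(C^TC-I)U\big)_{xy}\big|\le K^{-1/4}n .
\end{equation}
The left side equals $\operatorname{tr}((C^TC-I)M)$, where $M=U\Sigma U^T$ and $\Sigma$ is a symmetric sign matrix supported on $\mathcal P$. By Lemma~\ref{lem:dec}, the matrices $P$, $H$, and $\Sigma$ have $\lesssim1$ nonzero entries in each row and column, each of size $\lesssim1$. Thus $\|M\|\lesssim1$ and $\|M\|_F^2\lesssim n$.

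Round the entries of $P$ and $H$ to multiples of $K^{-20}$. This preserves these bounds and changes the trace by less than $K^{-5}$. For a given $n$, the number of choices for $\cK$ and for the rounded triple $(P,H,\Sigma)$ is $\exp(\tO(n))$. For each fixed choice, the Hanson--Wright inequality \citep[Theorem~1.1]{rv} bounds the probability that $|\operatorname{tr}((C^TC-I)M)|>t$ by
\[
2\exp\big(-c_0N\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big),
\]
where $c_0>0$ is absolute. For $t=K^{-1/4}n/2$ and $N\ge K/\kappa$, this is at most $\exp(-nK^{1/3})$. A union bound over all choices and all $n\ge1$ proves \eqref{eq:gram}, even though the actual $P$ and $H$ depend on $C$.

At most $K^{-3/16}n$ terms in \eqref{eq:gram} exceed $\varepsilon$. Each exceptional pair or atom affects $\lesssim1$ concepts, and all the other concepts are faithful.
\end{proof}

\subsection{Bounds on Splitting and Blending}

\begin{lem}[Splitting]\label{lem:split}
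Let $m\ge\E\omega_j^2$ for all $j\in\cK$, and let $k$ be faithful. For $\omega$ in the support of $\nu_k$, the number $q$ of nonzero entries of $b_k(\omega)$ satisfies
\begin{equation}\label{eq:split}
q\lambda^2\gamma\le\tfrac{27}{256}m+O(\mu)+\tO(\varepsilon).
\end{equation}
If the right side is less than $2\lambda^2\gamma$, then $|T_k|\le1$.
\end{lem}

\begin{proof}
We may assume that $m\le1$. Redefine $b_k(\omega)$ and $r_k(\omega)$ on all of $[0,1]$ using only the atoms in $T_k$. Nothing changes on the support of $\nu_k$, so \eqref{eq:ideal} is unaffected. We prove \eqref{eq:split} for every $\omega\in[0,1]$, with $q$ the number of $l\in T_k$ such that $\ip{d_l}{r_k(\omega)}\ge\lambda$.

Put $u=\bar r_k(\omega)$, $t=\|u\|^2$, $x=u_k$, and $y(\omega')=\ip u{\bar r_k(\omega')}$. Faithfulness and Lemma~\ref{lem:code}(iii) give
\[
\|\bar D^Tu\|^2\ge q\lambda^2-\delta,\qquad x\ge t-\delta,\qquad y(\omega')\ge\omega't-\delta,
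\]
where $\delta=O(\mu)+\tO(\varepsilon)$. In \eqref{eq:ideal}, each term with $j\ne k$ is at most $mu_j^2/4$, so these terms sum to at most $m(t-x^2)/4$. For the term $j=k$, completing the square gives
\[
y(\omega')\big(\omega'x-y(\omega')\big)\le\omega'^2\big[x^2/4-(t-x/2)_+^2\big]+O(\delta).
\]
The bracket is at least $-O(\delta)$ because $x\ge t-\delta$. Adding the terms and using $x\le\sqrt t$, we obtain
\[
q\lambda^2\gamma\le m\big[t/4-(t-\sqrt t/2)_+^2\big]+O(\delta).
\]
For $t\le1/4$, the last bracket is at most $1/16$. For $t\ge1/4$, it equals $t^{3/2}-t^2\le27/256$. This proves \eqref{eq:split}.

Finally, suppose that $q\le1$ for every $\omega$. The closed sets $\{\omega:\ip{d_l}{r_k(\omega)}\ge\lambda\}$, $l\in T_k$, are then disjoint. They cover the set $\{\omega:b_k(\omega)\ne0\}$, and each of them meets it. That set is the interval on which $\omega\max_{l\in T_k}\ip{d_l}{c_k}>\lambda$. Since an interval is connected, $|T_k|\le1$.
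\end{proof}

\begin{lem}[Blending]\label{lem:blend}
Let $l$ be a live atom with $\|E_l\|\le\varepsilon$, and put $J=\{k:l\in T_k\}$. Suppose that $T_k=\{l\}$ and $\E\omega_k^2\le m$ for all $k\in J$, where $m>0$ is a constant. Then $J$ is nonempty and
\[
|J|\lambda^2\gamma\le\tfrac{27}{256}m+\tO(\varepsilon).
\]
If $J=\{k\}$, then $d_l=ac_k+\tO(\varepsilon)$, where $a=\ip{d_l}{c_k}>\lambda$.
\end{lem}

\begin{proof}
Put $\rho=\|d_l\|^2$, $a_k=\ip{d_l}{c_k}$, and $h=\gamma+H_{ll}$. For $k\in J$ we have $a_k>\lambda$ and
\[
b_{lk}(\omega)=\frac{(a_k\omega-\lambda)_+}{\rho+\mu}\le\frac{\omega(a_k-\lambda)}{\rho}.
\]
The definition of $E_l$ reads $hd_l=\sum_{k\in J}P_{kl}c_k+E_l$. Since $\|d_l\|>\tau$, the set $J$ is nonempty. Taking inner products with $c_k$ and with $d_l$, and using \eqref{eq:C}, we obtain
\[
P_{kl}=ha_k+\tO(\varepsilon),\qquad \rho=\sum_{k\in J}a_k^2+\tO(\varepsilon).
\]
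This proves the last claim. Now put $y=h\rho/m$. The bound $P_{kl}\le m(a_k-\lambda)/\rho$ gives $\lambda\le a_k(1-y)+\tO(\varepsilon)$. In particular $y<1$, and
\[
|J|\lambda^2\le\rho(1-y)^2+\tO(\varepsilon).
\]
The Cauchy--Schwarz inequality gives $H_{ll}\ge\sum_{k\in J}P_{kl}^2/m$, and hence $\gamma\le h(1-y)+\tO(\varepsilon)$. Multiplying the two bounds yields $|J|\lambda^2\gamma\le my(1-y)^3+\tO(\varepsilon)$. Finally, $y(1-y)^3\le27/256$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\mu_0$ so that the error terms in \eqref{eq:split} total less than $\eta\lambda^2\gamma/2$. The graph has $\lesssim K$ vertices. Part (b) therefore follows from Lemmas~\ref{lem:faith} and \ref{lem:split} by summing over the components.

For part (a), fix a component as in the statement and put $m=\frac{256}{27}(2-\eta)\lambda^2\gamma$. Call an atom $l$ \emph{regular} if $\|E_l\|\le\varepsilon$ and every $k$ with $l\in T_k$ is faithful. By Lemmas~\ref{lem:dec} and \ref{lem:faith}, the number of irregular atoms is $\tO(K^{-1/8}n)$.

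By Lemmas~\ref{lem:split} and \ref{lem:blend}, each regular atom is paired with exactly one concept $k$ and equals $ac_k+\tO(\varepsilon)$. Different regular atoms have different concepts. By \eqref{eq:C}, a regular atom is adjacent to no other regular atom, and to no concept but its own.

Suppose that the component contains an irregular atom. Since the component is connected and there are no edges between concepts, every vertex is then within distance two of an irregular atom. All degrees in the correlation graph are $\lesssim1$, because $\|C\|$, $\|D\|$, and $1/\tau$ are $\lesssim1$. It follows that $n\lesssim K^{-1/8}n$, which is impossible. Hence every atom is regular, and the component is a single pair $(d_l,k)$ with $\|d_l-ac_k\|\le K^{-1/20}$.

If $\sigma_k\le1-\eta$, then Lemma~\ref{lem:blend} with $m=\frac{256}{27}(1-\eta)\lambda^2\gamma$ gives a contradiction. Finally, since $d_l$ has no other neighbors, the noiseless code satisfies
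\[
\ip{d_l}r=aw_k-a^2v_l+O(\kappa^{-2}).
\]
On typical questions, the same identity holds for the fitted code and residual, by \eqref{eq:noise}. Substituting it in $\mu v_l=\psi(\ip{d_l}r)$ gives both claims about $v_l$. \qed

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

\subsection{Existence of Critical Points}

It suffices to treat $q=1$. Indeed, take a critical point for the parameters $(\sqrt q\lambda,\mu,\gamma)$, and replace each pair $(d_l,v_l)$ by $q$ copies of $(d_l,v_l)/\sqrt q$. The residual is unchanged, and \eqref{eq:crit} holds for $(\lambda,\mu,\gamma)$.

Put $\beta_a(\omega)=(a\omega-\lambda)_+/(a^2+\mu)$ and
\[
\Theta_k(a)=\frac{\E[\omega_k\beta_a(\omega_k)]}{\gamma+\E\beta_a(\omega_k)^2}.
\]
For $a\ge\lambda$ in a bounded range and $t=\lambda/a$, a direct calculation gives
\[
\big(\gamma+\E\beta_a(\omega_k)^2\big)\big(\Theta_k(a)-a\big)
=\frac a{\lambda^2}\big(t^3\E(\omega_k-t)_+-\lambda^2\gamma\big)+O(\mu).
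\]
For $k\in T$, let $a_k^-$ correspond to a value of $t$ that attains $f_k$. Then $\lambda\le a_k^-\le\lambda\eta^{-1/3}$. Let $a^+$ be a large constant. For small $\mu_0$, both $\Theta_k(a_k^-)-a_k^-$ and $a^+-\Theta_k(a^+)$ are bounded below by a positive constant.

Let $\mathcal D$ be the set of dictionaries with $\|D\|\le\kappa^2$ whose columns, indexed by $k\in T$, have the form
\[
d_k=a_kc_k+\delta_k,\qquad a_k\in[a_k^-,a^+],\quad \delta_k\perp c_k,\quad\|\delta_k\|\le\tau .
\]
This set is nonempty, compact, and convex. For $D\in\mathcal D$, let $v=v(z)$ and define the alternating update
\[
D'=\hE[zv^T]\big(\gamma\theta I+\hE vv^T\big)^{-1}.
\]
The update is continuous in $D$. It satisfies $\gamma\theta D'=\hE[(z-D'v)v^T]$, so $\|D'\|=O(\kappa)$ as in \eqref{eq:spec}.

The estimate \eqref{eq:noise} and the bound on $\hE\|h\|^2$ used only $\|D\|\lesssim1$ and $\|D\|_F^2\lesssim K$, so they apply here. As at the end of Appendix~\ref{app:main}, typical questions have $v_k=\beta_{a_k}(w_k)+O(1/\kappa)$, with $v_k=0$ if $k\notin S$. By the argument of Lemma~\ref{lem:unif}, the frequencies of single concepts and of pairs are within $K^{-10}$ of their expectations. So are the sample averages of $\beta_a(w_k)$, $\beta_a(w_k)^2$, and $w_k\beta_a(w_k)$, uniformly in $a$.

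Column $k$ of the update satisfies
\[
(\gamma\theta+\hE v_k^2)\,d_k'=\hE[v_kw_k]\,c_k+\hE[v_k(z-w_kc_k)]-\sum_{j\ne k}\hE[v_kv_j]\,d_j' .
\]
For $j\ne k$, both $\hE[v_kw_j]$ and $\hE[v_kv_j]$ are $\lesssim\theta^2$. Moreover, $\hE[v_k\xi]=\tO(\theta K^{-1/4})$ by (A3). The last two terms are therefore $\tO(\theta^2\sqrt K+\theta K^{-1/4})$. Hence
\[
d_k'=a_k'c_k+\delta_k',\qquad a_k'=\Theta_k(a_k)+o(1),\qquad \delta_k'\perp c_k,\quad\|\delta_k'\|\lesssim K^{-1/4}.
\]
Clip each $a_k'$ to $[a_k^-,a^+]$. This changes $D'$ by $O(\kappa^{3/2})$ in spectral norm, so it gives a continuous map from $\mathcal D$ to itself. Brouwer's theorem provides a fixed point. No clipping is active there, by the two endpoint inequalities. Thus $D'=D$, which is \eqref{eq:crit}. Padding with zero atoms proves part (a).

\subsection{Global Minimizers}

A global minimizer exists by coercivity. By Theorem~\ref{thm:main}, its live atoms correspond to distinct concepts. Suppose that concept $k$ is missing. Since $L\ge K$, some atom is zero. Since $k$ is isolated in the correlation graph, (A3) and \eqref{eq:noise} show that the fitted residual satisfies $\ip{c_k}r=w_k+O(1/\kappa)$, up to an error of mean square $\lesssim K^{-9}$.

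Let $t$ attain $g_k$ and put $a=\lambda/t$. Replace the zero atom by $ac_k$, with code $\beta_a(w_k)$. The objective changes by
\[
\theta\Big[\frac{\gamma a^2}2-\frac{\E(a\omega_k-\lambda)_+^2}{2(a^2+\mu)}+o(1)\Big]
=\theta\Big[\frac{\lambda^2\gamma-g_k}{2t^2}+O(\mu)+o(1)\Big].
\]
For small $\mu_0$ this is negative, which contradicts optimality. \qed

\section{Proof of Theorem~\ref{thm:logit}}\label{app:logit}

We show that every critical point of (P) is a critical point of (LS) for some noise satisfying (A3). Theorem~\ref{thm:main} then applies, because it holds for all such noise simultaneously. In this appendix, $\Pi$ denotes a power of $K$ whose exponent is absolute and may change from line to line. The exponent does not depend on $A$.

Let $o\in\{0,1\}^N$ mark the observed responses to a question, and let $\circ$ denote the entrywise product. Define, entrywise,
\[
\Psi(x)=\frac{4\Phi(\zeta\sqrt Nx)-2}{\zeta\sqrt N},\qquad
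\chi=\frac{4\,o\circ\big(Y-\Phi(\zeta\sqrt NCw)\big)}{p\zeta\sqrt N}.
\]
The critical points of (P) are the solutions of \eqref{eq:crit} with
\[
r=\chi+p^{-1}o\circ\big(\Psi(Cw)-\Psi(Dv)\big).
\]
They are thus critical points of (LS) for the noise $\xi=r-Cw+Dv$. It suffices to prove that $\|\hE\xi\xi^T\|\le\Pi\zeta^2$.

A $Q\times N$ matrix with independent centered entries bounded by one has norm $O(\sqrt Q+\sqrt N)$ with probability $1-o(1)$ \citep[Theorem~4.4.5]{vershynin}. Since $N,Q\ge\zeta^{-4}$, the matrices $\hE\chi\chi^T$ and $\hE(o/p-1)(o/p-1)^T$ both have norm at most $\Pi\zeta^2$. Since $N\le e^K$, every row of $C$ has norm at most $K/\sqrt N$ with probability $1-o(1)$.

The function $\Psi$ is increasing and $1$-Lipschitz, and $|\Psi(x)-x|\le\zeta^2N|x|^3$. In particular, $(\Psi(x)-\Psi(y))\,y\le x^2$ for all real $x,y$. Take the inner product of the first equation in \eqref{eq:crit} with $v$. Take the inner product of row $j$ of the second with row $j$ of $D$, which we denote by $D_{j\cdot}$. We obtain
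\[
\|v\|\le\Pi\big(1+\|D^T\chi\|\big),\qquad
\|D_{j\cdot}\|\le\Pi\big(N^{-1/2}+\|\hE[\chi_jv]\|\big).
\]
The bound on $\hE\chi\chi^T$ gives
\[
\hE\|D^T\chi\|^2\le\Pi\zeta^2\|D\|_F^2,\qquad
\sum_j\|\hE[\chi_jv]\|^2\le\Pi\zeta^2\,\hE\|v\|^2 .
\]
For large $A$, these four inequalities imply that $\hE\|v\|^2+\|D\|_F^2\le\Pi$.

Now shrink each code to norm at most $\Pi$, and each row of $D$ to norm at most $\Pi/\sqrt N$. Call the results $v'$ and $D'$. The same four inequalities give $\hE\|v-v'\|^2+\|D-D'\|_F^2\le\Pi\zeta^2$, and hence $\hE\|Dv-D'v'\|^2\le\Pi\zeta^2$. All entries of $Cw$ and $D'v'$ are at most $\Pi/\sqrt N$ in absolute value. The two bounds on $\Psi$ therefore yield
\[
\xi=\chi+(o/p-1)\circ(Cw-D'v')+\xi',\qquad \hE\|\xi'\|^2\le\Pi\zeta^2 .
\]
For the middle term we use Schur's inequality \citep[Section~5.5]{hj},
\[
\|M\circ(XY^T)\|\le\|M\|\,\max_i\|X_{i\cdot}\|\,\max_j\|Y_{j\cdot}\| .
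\]
It shows that the second-moment matrix of that term also has norm at most $\Pi\zeta^2$. Thus $\|\hE\xi\xi^T\|\le\Pi\zeta^2\le K^{-10}$ when $A_1$ is large, and (A3) holds. \qed

\end{document}
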